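# Identifying Ambiguity Attitude from Time-Inconsistent Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-maxmin criterion is meant to separate ambiguity (a set of priors) from ambiguity attitude (a number $\alpha$), but static choices generally determine neither. We ask whether equilibrium stopping behavior does. The priors are one-dimensional diffusions. They form a compact or a rectangular family, which is the same at every state and is unknown to the observer. The observer sees, for each payoff, which exit times from intervals are equilibria. We prove that these data determine $\alpha$, unless the agent values all stopping policies as if he had a single prior. The exceptional agents are listed explicitly. For $0<\alpha<1$, a non-singleton rectangular family is also determined among rectangular families. The proofs rest on an exact formula that turns the failure of the tower property into a measurement of ambiguity. Identification can fail if only one initial state is observed, or if the family varies with the state. In higher dimensions, we identify $\alpha$ for $C^1$-compact families of elliptic diffusions that are not all time changes of one another.

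## 1 Introduction

An agent who does not know the law of a process $X$ may value a stopping time $\tau$ at

$$\alpha\inf_{P\in\Pi}\mathbb E^P_x[e^{-r\tau}g(X_\tau)]+(1-\alpha)\sup_{P\in\Pi}\mathbb E^P_x[e^{-r\tau}g(X_\tau)].\tag{1.1}$$

The set $\Pi$ describes what he does not know, and $\alpha\in[0,1]$ describes how he feels about it. Huang and Yu (2021) treat the resulting time-inconsistent problem as a game among the agent's selves. They find its equilibria by a fixed-point iteration, and show in a real options model that a larger $\alpha$ leads to earlier stopping.

Early stopping could equally be explained by less favorable priors. This raises the question we study: *can two agents with different ambiguity attitudes have the same equilibria for every payoff?*

There are two reasons to expect that they can. First, a static $\alpha$-maxmin preference typically has many representations $(\alpha,\Pi)$; see Siniscalchi (2006) and Hartmann (2023). The difficulty persists in experimental work such as Dembo et al. (2026). Second, the criterion can be applied recursively, as in Beissner, Lin and Riedel (2020), so that it becomes time-consistent. An unknown drift in $[-\kappa,\kappa]$ then matters only through the product $(2\alpha-1)\kappa$.

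Existing uniqueness results restrict the priors or enlarge the data. Ghirardato, Maccheroni and Marinacci (2004) tie $\Pi$ to a derived unanimity relation. Klibanoff et al. (2022) work with finitely many i.i.d. priors. Hill (2023) adds choices among objectively imprecise lotteries. The closest work is Frick, Iijima and Le Yaouanq (2022), who obtain uniqueness from a second, incomplete preference relation. They also observe that two representations of one preference can be updated differently. We are not aware of an earlier theorem that recovers $\alpha$ from dynamic behavior alone when the priors are unspecified. For a single prior, the recovery of a diffusion from stopping values is studied by Ekström and Hobson (2011) and Hobson and Klimmek (2011).

We show that time inconsistency supplies the missing information. Roughly, let $\Delta$ be the size of the drift ambiguity. Valuations over short distances reveal $(2\alpha-1)\Delta$. The disagreement between neighboring selves reveals $\alpha(1-\alpha)\Delta^2$. Since

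$$\big((2\alpha-1)\Delta\big)^2+4\alpha(1-\alpha)\Delta^2=\Delta^2,\tag{1.2}$$

both $\Delta$ and $\alpha$ follow. Two difficulties must be overcome. Without rectangularity, different selves use different extremal priors, so even the infimum and the supremum in (1.1) violate the tower property. Moreover, (1.2) says nothing when the priors differ only by a time change, as with uncertain volatility and zero drift.

Our results, for sets of priors that do not depend on the current state, are the following.

(i) In dimension one, among compact or rectangular sets of priors, $\alpha$ is identified if and only if the agent does not behave as a single-prior agent (Theorem 4.1). No parametric form is assumed, and the discount rate is unknown.

(ii) If moreover $0<\alpha<1$ and there are at least two priors, a rectangular set is identified among rectangular sets. In general, the convex hull of the local characteristics is identified up to one scalar per state (Theorem 4.2). Within the real options model of Huang and Yu, all parameters are identified up to the unit of time (Corollary 5.1).

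(iii) In higher dimensions, among $C^1$-compact sets of elliptic priors, $\alpha$ is identified whenever two priors differ by more than a time change (Theorem 6.1).

Section 2 formulates the problem, and Section 3 derives the formula for time inconsistency. Section 4 proves the main theorems. Section 5 treats real options and shows by an example where identification stops. Section 6 concerns higher dimensions. Appendix A proves a technical lemma.

## 2 The Set-up

Let $I\subseteq\mathbb R$ be an open interval. Consider $dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t$, killed on leaving $I$, and a discount rate $r>0$. Discounted payoffs at hitting times depend on $(b,\sigma,r)$ only through

$$\beta:=2b/\sigma^2,\qquad k:=2r/\sigma^2 .$$

We therefore define a *prior* as a pair $P=(\beta^P,k^P)$ of Borel functions with $k^P>0$ and with $\beta^P$, $k^P$, $1/k^P$ locally bounded. For any $r$, it determines a diffusion uniquely in law (Karatzas and Shreve, 1991, Theorem 5.5.15). Priors with the same $\beta$ have the same scale function, and are time changes of each other.

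**Definition 2.1.** An *agent* is a pair $(\alpha,\Pi)$, where $\alpha\in[0,1]$ and $\Pi\ne\emptyset$ is of one of two kinds.

- *Compact:* $\Pi$ is a compact subset of $C(I;\mathbb R\times(0,\infty))$ for locally uniform convergence.
- *Rectangular:* $\Pi$ consists of all Borel selections of a Hausdorff-continuous map from $I$ to the compact convex subsets of $\mathbb R\times(0,\infty)$.

In both cases the set $C(x):=\operatorname{conv}\{(\beta^P(x),k^P(x)):P\in\Pi\}$ is compact and depends continuously on $x$. Denote its projections by $[\underline\beta(x),\overline\beta(x)]$ and $[\underline k(x),\overline k(x)]$, and put

$$\Delta:=\overline\beta-\underline\beta,\qquad \gamma:=\alpha(1-\alpha).$$

Objects belonging to a second agent carry a tilde.

**Remark 2.1.** Huang and Yu (2021) use coefficients with a common Lipschitz and linear growth constant. If such a family is the same at every state, and its volatilities are locally uniformly bounded away from zero, it has compact closure. Taking the closure does not affect the function $F$ below. Rectangular sets are the Markovian form of the usual models of drift and volatility uncertainty.

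### 2.1 Equilibria and Observations

A *payoff* is a continuous $g:I\to[0,\infty)$ with compact support. For a closed set $R\subseteq I$, let $J(x,R)$ be (1.1) with $\tau=\inf\{t>0:X_t\in R\}$, where nothing is paid if $R$ is never reached. Following Huang and Nguyen-Huu (2018) and Huang and Yu (2021), $R$ is an *equilibrium* if it is a fixed point of

$$\Theta(R):=\{g>J(\cdot,R)\}\cup\big(\{g=J(\cdot,R)\}\cap R\big).$$

Started in $R$, the diffusion returns to $R$ at once, so $J(\cdot,R)=g$ on $R$. Hence

$$R\text{ is an equilibrium}\iff g\le J(\cdot,R)\text{ on }I\setminus R.\tag{2.1}$$

We call $I\setminus(a,y)$, with $a<y$ in $I$, a *corridor policy*.

**Definition 2.2.** Two agents are *indistinguishable* if, for every payoff, the same corridor policies are equilibria for both. An agent is *classical* if some agent with a single prior has the same $J$ for all states, policies and payoffs.

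Agents with the same equilibria for every payoff are in particular indistinguishable. The observer need only see whether an agent who starts with a corridor policy keeps it.

### 2.2 Corridor Values

Let $h^P=h^P(\cdot\,;a,y,u,v)\in W^{2,\infty}_{\rm loc}(I)$ solve

$$h''=k^Ph-\beta^Ph',\qquad h(a)=u,\quad h(y)=v.\tag{2.2}$$

By Itô's formula, on $[a,y]$ this is the expected discounted value under $P$ of exiting with payment $u$ at $a$ and $v$ at $y$. On $[a,y]$, define

$$h_1:=\inf_Ph^P,\qquad h_2:=\sup_Ph^P,\qquad F:=\alpha h_1+(1-\alpha)h_2 .$$

Then $J(x,I\setminus(a,y))=F(x;a,y,g(a),g(y))$.

The slope at the right endpoint is linear in the data:

$$D^P(a,y,u,v):=(h^P)'(y)=\lambda^P(a,y)\,v-\mu^P(a,y)\,u .$$

Let $\psi$ solve the equation in (2.2) with $\psi(a)=0$ and $\psi'(a)=1$. Abel's formula for the Wronskian gives

$$\lambda^P=\frac{\psi'(y)}{\psi(y)},\qquad \mu^P=\frac{\exp(-\int_a^y\beta^P)}{\psi(y)}>0.\tag{2.3}$$

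Set

$$D_1:=\sup_PD^P,\quad D_2:=\inf_PD^P,\quad N:=\alpha D_1+(1-\alpha)D_2,\quad W:=D_1-D_2,$$

$$G_1(x,h,p):=\max_{(\beta,k)\in C(x)}(kh-\beta p),\qquad G_2(x,h,p):=\min_{(\beta,k)\in C(x)}(kh-\beta p).$$

The index $1$ always refers to the worst case and the index $2$ to the best case.

**Lemma 2.1.**

(i) The family $\{h^P\}_{P\in\Pi}$ is bounded in $W^{2,\infty}(a,y)$. The functions $D_i$ are locally Lipschitz in $(y,u,v)$.

(ii) If $\Pi$ is compact, then $P\mapsto h^P$ is continuous into $C^2[a,y]$.

(iii) If $\Pi$ is rectangular, then for $i=1,2$ there is $P_i\in\Pi$ with $h_i=h^{P_i}$ on $[a,y]$. The function $h^{P_i}$ is a $C^2$ solution of $h''=G_i(x,h,h')$ on $I$, and

$$h_i'(z)=D_i(a,z,u,h_i(z)),\qquad a<z\le y.\tag{2.4}$$

The proof is in Appendix A.

**Lemma 2.2.** Two agents are indistinguishable if and only if $F=\tilde F$ for all $a<y$ and $u,v\ge0$.

*Proof.* Sufficiency follows from (2.1). For necessity, note that $F(\cdot\,;a,y,u,v)$ is nonnegative, and continuous by Lemma 2.1(i). Extend it to a payoff $g$. Then $I\setminus(a,y)$ is an equilibrium for the first agent, hence for the second. Thus $\tilde F\ge g=F$ on $(a,y)$. Now exchange the agents. ∎

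**Remark 2.2.** The number $F$ is the price at which the agent would sell a double-barrier contract with rebates $u$ and $v$. Our results therefore also apply to an observer of these prices, whatever notion of equilibrium is used.

## 3 Measuring Time Inconsistency

We use the following elementary form of the envelope theorem of Danskin (1967). Let $\phi_0,\phi_1$ be continuous on a compact metric space, and let $\phi_\varepsilon=\phi_0+\varepsilon\phi_1+o(\varepsilon)$ uniformly as $\varepsilon\downarrow0$. Then

$$\sup\phi_\varepsilon=\max\phi_0+\varepsilon\max_{\operatorname{argmax}\phi_0}\phi_1+o(\varepsilon),\tag{3.1}$$

and likewise for infima.

### 3.1 The Defect in the Tower Property

**Proposition 3.1.** For all $a<y$ and $u,v\ge0$, there is a number $S=S(a,y,u,v)$ such that

$$F(y-\varepsilon;a,y,u,v)=v-\varepsilon N+\tfrac12\varepsilon^2S+o(\varepsilon^2).\tag{3.2}$$

For each $(a,u)$ and almost every $(y,v)$,

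$$S-\partial_yN-N\,\partial_vN=\frac\gamma2\,\partial_v(W^2).\tag{3.3}$$

*Proof.* We first find $P_1,P_2\in\Pi$ such that $f_i:=h^{P_i}$ is $C^2$ and

$$f_i'(y)=D_i,\qquad h_i(y-\varepsilon)=f_i(y-\varepsilon)+o(\varepsilon^2).$$

In the rectangular case, use Lemma 2.1(iii). In the compact case, Lemma 2.1(ii) makes the functions $(h^P)''$ equicontinuous, so

$$\frac{v-h^P(y-\varepsilon)}{\varepsilon}=D^P-\frac\varepsilon2(h^P)''(y)+o(\varepsilon)$$

uniformly in $P$. Then (3.1) provides $P_1$ and $P_2$. In both cases, (3.2) holds with $S=\alpha f_1''(y)+(1-\alpha)f_2''(y)$.

For every $z>a$, the function $f_1$ solves (2.2) on $[a,z]$ with data $u$ and $f_1(z)$. Therefore

$$f_1'(z)=D^{P_1}(a,z,u,f_1(z))\le D_1(a,z,u,f_1(z)),$$

with equality at $z=y$. The same holds for $f_2$ and $D_2$ with the inequality reversed.

By Rademacher's theorem, $D_1$ and $D_2$ are differentiable at almost every $(y,v)$. At such a point the two sides have the same derivative at $z=y$, so

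$$f_i''(y)=\partial_yD_i+\tfrac12\partial_v(D_i^2),\qquad i=1,2 .$$

Average these equations with weights $\alpha$ and $1-\alpha$, and use $\alpha D_1^2+(1-\alpha)D_2^2=N^2+\gamma W^2$. ∎

**Remark 3.1.** Suppose that $F$ had the tower property, that is, $f:=F(\cdot\,;a,y,u,v)$ equals $F(\cdot\,;a,z,u,f(z))$ on each $[a,z]$. Then $f'(z)=N(a,z,u,f(z))$, and the left side of (3.3) would vanish. That side thus measures time inconsistency. For a single prior, its vanishing is the classical invariant imbedding equation (Bellman and Wing, 1975). Notice that a lack of rectangularity contributes no term to (3.3).

**Corollary 3.1.** If two agents are indistinguishable, there is a function $c(a,y)$ such that

$$N=\tilde N,\qquad \gamma W^2-\tilde\gamma\tilde W^2=c(a,y)\,u^2\qquad\text{for all }a<y,\ u,v\ge0.\tag{3.4}$$

*Proof.* Lemma 2.2 and (3.2) give $N=\tilde N$ and $S=\tilde S$. Fix $(a,u)$. The function $\gamma W^2-\tilde\gamma\tilde W^2$ is locally Lipschitz in $(y,v)$, and its $v$-derivative vanishes almost everywhere by (3.3). It therefore equals its value at $v=0$. That value is homogeneous of degree two in $u$. ∎

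### 3.2 Short Corridors

Define

$$M(y,p):=\alpha G_1(y,1,p)+(1-\alpha)G_2(y,1,p),\qquad w(y,p):=G_1(y,1,p)-G_2(y,1,p).$$

**Lemma 3.1.** If two agents are indistinguishable, then $M=\tilde M$, and $\gamma w(y,p)^2-\tilde\gamma\tilde w(y,p)^2$ does not depend on $p\in\mathbb R$.

*Proof.* Take $a=y-\delta$, $u=1$ and $v=1+\delta p$, and let $\delta\downarrow0$. Each $h^P$ is bounded by the maximum principle and has slope $p$ somewhere in $[a,y]$. By Gronwall's inequality, $(h^P)'$ and $(h^P)''$ are bounded uniformly in $P$ and $\delta$. So $h^P=1+O(\delta)$ and $(h^P)'=p+O(\delta)$ on $[a,y]$, uniformly in $P$.

Integration by parts gives

$$D^P=p+\frac1\delta\int_a^y(z-a)(h^P)''(z)\,dz .$$

In the compact case, $(h^P)''=k^P(y)-\beta^P(y)p+o(1)$ uniformly. In the rectangular case, $h_i''=G_i(y,1,p)+o(1)$ by Lemma 2.1(iii). Either way,

$$D_i=p+\tfrac\delta2\,G_i(y,1,p)+o(\delta).$$

Now (3.4) yields $M=\tilde M$ and $\gamma w^2-\tilde\gamma\tilde w^2=\lim_{\delta\downarrow0}4c(y-\delta,y)/\delta^2$. ∎

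## 4 Identification

### 4.1 An Ambiguous Scale Function

**Proposition 4.1.** Indistinguishable agents have the same $\underline\beta$ and $\overline\beta$. If $\Delta\not\equiv0$, they also have the same $\alpha$.

*Proof.* Fix $y$. As $p\to\infty$,

$$\frac{M(y,-p)-M(y,p)}p\to\overline\beta+\underline\beta,\qquad \frac{M(y,-p)+M(y,p)}p\to(2\alpha-1)\Delta,\qquad \frac{w(y,p)}p\to\Delta .$$

By Lemma 3.1, the agents agree on $\overline\beta+\underline\beta$, on $(2\alpha-1)\Delta$ and on $\gamma\Delta^2$. By (1.2) they agree on $\Delta$. Both claims follow. ∎

### 4.2 An Unambiguous Scale Function

When $\Delta\equiv0$, only the speed of the process is ambiguous. We then obtain $\alpha$ by moving the left end of the corridor. Write

$$\lambda_i(a,y):=D_i(a,y,0,1),\qquad L:=\lambda_1-\lambda_2,\qquad q^P:=h^P(\cdot\,;a,y,0,1).$$

**Lemma 4.1.** Let two priors $P,Q$ have the same $\beta$ on $[a,y]$. Then

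$$\lambda^P-\lambda^Q=\int_a^ye^{-\int_z^y\beta}\,(k^P-k^Q)(z)\,q^P(z)\,q^Q(z)\,dz.\tag{4.1}$$

If also $k^P\ge k^Q$, then $h^P\le h^Q$ on $[a,y]$ for $u,v\ge0$. Finally, if $\Delta=0$ near $y$, then

$$L(y-\delta,y)=\tfrac\delta3\big(\overline k(y)-\underline k(y)\big)+o(\delta).\tag{4.2}$$

*Proof.* For (4.1), integrate the derivative of $e^{-\int_z^y\beta}\big((q^P)'q^Q-(q^Q)'q^P\big)$. The second claim is the maximum principle.

For (4.2), insert $q^P(z)=\psi(z)/\psi(y)=(z-a)/\delta+O(\delta)$ in (4.1). The upper bound follows from $k^P-k^Q\le\overline k-\underline k$. For the lower bound, choose $P,Q\in\Pi$ that are continuous near $y$, with $k^P(y)=\overline k(y)$ and $k^Q(y)=\underline k(y)$. ∎

**Remark 4.1.** By Lemma 4.1, a rectangular $\Pi$ with $\Delta\equiv0$ gives the same $F$ as its compact subset $\{(\beta,\underline k),(\beta,\overline k)\}$.

**Proposition 4.2.** Suppose that $\Delta\equiv0$, that $0<\alpha<1$, and that $\Pi$ is not a singleton. Then every agent indistinguishable from $(\alpha,\Pi)$ has $\tilde\alpha=\alpha$.

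*Proof.* By Proposition 4.1, all priors of both agents have the same $\beta$. By Remark 4.1, we may assume that $\Pi$ and $\tilde\Pi$ are compact. Fix $y$ with $\underline k(y)<\overline k(y)$.

Let $q=h^P(\cdot\,;a,y,0,1)$. Regarding $q$ as a solution on $[a',y]$ gives $\lambda^P(a,y)=\lambda^P(a',y)-\mu^P(a',y)q(a')$. Letting $a'\to a$ and using (2.3), we find

$$\partial_a\lambda^P=\mu^Pq'(a)=e^{\int_a^y\beta}\,(\mu^P)^2.\tag{4.3}$$

In particular, $\lambda_i$ and $\tilde\lambda_i$ are locally Lipschitz in $a$. By (4.2), $L(\cdot,y)$ is not constant. We can thus fix $a$ at which these four functions are differentiable and $\partial_aL\neq0$. As $L\ge0$, this forces $L(a,y)>0$.

Every $P$ that attains $\lambda_i(a,y)$ satisfies $\partial_a\lambda^P=\partial_a\lambda_i$. By (4.3), all such $P$ have the same $\mu^P$, which we call $\mu_i$. Hence, using (3.1),

$$\partial_aL=e^{\int_a^y\beta}(\mu_1^2-\mu_2^2),\qquad D_i(a,y,u,1)=\lambda_i-\mu_iu+o(u)\quad(u\downarrow0).$$

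In particular $\mu_1\ne\mu_2$. The displayed formulas hold for the second agent too.

At $u=0$, (3.4) says that $\sqrt\gamma L=\sqrt{\tilde\gamma}\tilde L$ identically. So $\tilde\gamma>0$, and differentiation in $a$ gives

$$\sqrt\gamma\,(\mu_1^2-\mu_2^2)=\sqrt{\tilde\gamma}\,(\tilde\mu_1^2-\tilde\mu_2^2).$$

The terms of order $u$ in (3.4) give

$$\sqrt\gamma\,(\mu_1-\mu_2)=\sqrt{\tilde\gamma}\,(\tilde\mu_1-\tilde\mu_2),\qquad \alpha\mu_1+(1-\alpha)\mu_2=\tilde\alpha\tilde\mu_1+(1-\tilde\alpha)\tilde\mu_2 .$$

The first two of these three equations show that the agents agree on $\mu_1+\mu_2$. By the third, they then agree on $(2\alpha-1)(\mu_1-\mu_2)$. Dividing by the second, they agree on $(2\alpha-1)/\sqrt{\alpha(1-\alpha)}$, which is strictly increasing in $\alpha$. ∎

### 4.3 The Main Results

**Theorem 4.1.** For an agent $(\alpha,\Pi)$ as in Definition 2.1, the following are equivalent.

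(i) He is indistinguishable from some agent with $\tilde\alpha\ne\alpha$.

(ii) All his priors have the same $\beta$, and one of the following holds: (a) $\Pi$ is a singleton; (b) $\alpha=1$ and $(\beta,\overline k)\in\Pi$; (c) $\alpha=0$ and $(\beta,\underline k)\in\Pi$.

(iii) He is classical.

*Proof.* Assume (i). By Proposition 4.1, all priors of both agents have the same $\beta$. By Remark 4.1, we may take both sets compact. Suppose that (a) fails. Proposition 4.2 then gives $\alpha\in\{0,1\}$.

Consider $\alpha=0$. If $\tilde\Pi$ is not a singleton, Proposition 4.2 with the agents exchanged gives $\tilde\alpha=1$. If it is a singleton, we may set $\tilde\alpha=1$ without changing $\tilde F$. The identity $M(\cdot,0)=\tilde M(\cdot,0)$ now shows that

$$k^P\ge\underline k\ge k^Q\qquad\text{for all }P\in\Pi,\ Q\in\tilde\Pi .$$

For any $a<y$, the identity $N=\tilde N$ at $(u,v)=(0,1)$ reads $\min_\Pi\lambda^P=\max_{\tilde\Pi}\lambda^Q$. Choose $P$ and $Q$ attaining the two sides. By (4.1), $k^P=\underline k$ on $[a,y]$. Letting $[a,y]$ increase to $I$ and using compactness, we obtain (c). The case $\alpha=1$ leads to (b) in the same way.

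Assume (ii), and let $P_0$ be the prior it singles out. By Lemma 4.1, $P_0$ attains the relevant infimum or supremum for every corridor policy. For a closed $R$ and $x\notin R$, the value under each prior is a limit of corridor values. Indeed, an end of the component of $I\setminus R$ containing $x$ that lies outside $I$ can be approached from within, with zero payment. So $P_0$ is extremal for every $R$, which proves (iii).

Finally, (iii) implies (i), because a single-prior agent can be given any attitude. ∎

In cases (b) and (c), the agent attends only to the slowest or only to the fastest of his priors. We next ask how much of $\Pi$ is revealed.

**Theorem 4.2.** Let $0<\alpha<1$, let $\Pi$ not be a singleton, and let $(\tilde\alpha,\tilde\Pi)$ be indistinguishable from $(\alpha,\Pi)$. Then $\tilde\alpha=\alpha$, and the following hold.

(i) For each $x$, one of $C(x)$ and $\tilde C(x)$ contains the other. They are equal if the agents agree on $\overline k(x)-\underline k(x)$.

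(ii) If $\Pi$ and $\tilde\Pi$ are rectangular, then $\Pi=\tilde\Pi$.

(iii) If all the sets $C(x)$ and $\tilde C(x)$ are polygons, possibly degenerate, then $C=\tilde C$.

*Proof.* Theorem 4.1 gives $\tilde\alpha=\alpha$. By Lemma 3.1, $w^2-\tilde w^2=c_0(x)$ does not depend on $p$. By (3.4) with $u=0$, we also have $\lambda_i=\tilde\lambda_i$.

(i) The support function of $C(x)$ equals $M+(1-\alpha)w$ in the direction $(-p,1)$, and $-M+\alpha w$ in the direction $(p,-1)$. These directions are dense, and $M=\tilde M$. Thus $C(x)\supseteq\tilde C(x)$ if $c_0(x)\ge0$, and $C(x)\subseteq\tilde C(x)$ if $c_0(x)\le0$. Since $w(x,0)=\overline k(x)-\underline k(x)$, agreement on this number gives $c_0(x)=0$.

(ii) By (2.4) and homogeneity, $f=h_i(\cdot\,;a,y,0,1)$ solves $f'(z)=\lambda_i(a,z)f(z)$ on $(a,y]$ with $f(y)=1$. It is therefore the same for both agents. Reflecting the state space preserves all the hypotheses, so $h_i(\cdot\,;a,y,1,0)$ is also the same for both. Its slope at $y$ is $D_i(a,y,1,0)$. Hence $c=0$ in (3.4). The proof of Lemma 3.1 gives $c_0=0$, and so $C=\tilde C$.

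(iii) Suppose that $\Delta(x)>0$. For large $p$, we have $w=\Delta p+s$ and $\tilde w=\Delta p+\tilde s$ with constants $s,\tilde s$. Then $c_0(x)=(s-\tilde s)(2\Delta p+s+\tilde s)$ for all large $p$, which forces $c_0(x)=0$. By continuity, $C=\tilde C$ on the closure of $\{\Delta>0\}$. At any other point, (4.2) and $L=\tilde L$ show that the agents agree on $\overline k-\underline k$, and (i) applies. ∎

**Remark 4.2.** We do not know whether the inclusion in (i) can be strict for general compact sets of priors.

## 5 Application to Real Options Valuation

In Section 4 of Huang and Yu (2021), $X$ is a geometric Brownian motion on $I=(0,\infty)$. Its constant drift and volatility lie in $[\underline b,\overline b]\times[\underline\sigma,\overline\sigma]$, with $\underline\sigma>0$. For the put payoff $(K-x)^+$ and $\underline b\ge0$, they show that the closed equilibria contained in $(0,K]$ are the sets $(0,a]$ with $a^*\le a\le K$. All parameters enter through the single threshold $a^*$. These exercise decisions thus confound attitude and ambiguity, whereas corridor policies separate them.

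**Corollary 5.1.** Consider two agents in this model. Suppose that the first has $0<\alpha<1$ and more than one prior. They are indistinguishable if and only if they agree on

$$\alpha,\qquad \underline b/r,\qquad \overline b/r,\qquad \underline\sigma^2/r,\qquad \overline\sigma^2/r .$$

*Proof.* The priors are $\beta(x)=2b/(\sigma^2x)$, $k(x)=2r/(\sigma^2x^2)$. They form a compact set determined by the four ratios, which gives sufficiency. Each $C(x)$ is a linear image of the polygon

$$C(1)=\big\{(\beta,k):\ 2r/\overline\sigma^2\le k\le2r/\underline\sigma^2,\ \ \underline b/r\le\beta/k\le\overline b/r\big\}.$$

Necessity follows from Theorem 4.2(iii). ∎

By Theorem 4.1, the value of $\alpha$ found here does not depend on the geometric specification. No agent of Definition 2.1 with another attitude produces the same observations.

### 5.1 An Example: Failure of Identification

Theorem 4.1 compares selves at different states who share one set of priors. Neither feature can be dropped.

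Let $I=\mathbb R$, fix $r$, and let $P_z$ be the prior with $b(x)=\tanh(x-z)$ and $\sigma=1$. Choose distinct $\alpha,\tilde\alpha\in(\frac12,1)$ and $t,\tilde t>0$ with

$$(2\alpha-1)\tanh t=(2\tilde\alpha-1)\tanh\tilde t .$$

**Proposition 5.1.**

(i) Let $\Pi=\{P_z:|z|\le t\}$ and $\tilde\Pi=\{P_z:|z|\le\tilde t\}$. At the state $0$, the two agents give the same value to every bounded Borel functional of the path. Nevertheless, they are distinguishable.

(ii) Suppose instead that at the state $x$ they use $\{P_z:|z-x|\le t\}$ and $\{P_z:|z-x|\le\tilde t\}$, as the framework of Huang and Yu (2021) permits. Then they have the same equilibria for every payoff.

*Proof.* Let $Q^\pm$ be the law of Brownian motion from $x$ with drift $\pm1$. By Girsanov's theorem, the law of $P_z$ from $x$ has density $e^{-T/2}\cosh(X_T-z)/\cosh(x-z)$ with respect to Wiener measure up to time $T$. It is therefore the well-known mixture

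$$\tfrac{1+s}2\,Q^++\tfrac{1-s}2\,Q^-,\qquad s=\tanh(x-z).$$

If a functional has expectations $E^\pm$ under $Q^\pm$, its $\alpha$-maxmin value over $|z-x|\le t$ is

$$\tfrac12(E^++E^-)-\tfrac12(2\alpha-1)\tanh t\,|E^+-E^-|.$$

This is the same for both agents, which proves (ii) and the first part of (i). The second part of (i) follows from Proposition 4.1. ∎

## 6 A Multi-Dimensional Result

Let $O\subseteq\mathbb R^d$ be open, with $d\ge2$. A diffusion with drift $b$ and positive definite covariance matrix $\Sigma$ gives the prior

$$(A,\beta,k):=(\Sigma,\,2b,\,2r)/\operatorname{tr}\Sigma .$$

Thus $\operatorname{tr}A=1$, and a time change alters only $k$. In this section, an agent has a nonempty set of such triples that is compact in $C^1_{\rm loc}(O)$. Corridor policies are replaced by complements of open ellipsoids whose closure lies in $O$.

**Theorem 6.1.** If two such agents are indistinguishable, and $(A,\beta)$ is not the same for all priors in $\Pi$, then $\alpha=\tilde\alpha$.

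*Proof.* On an ellipsoid, $h^P$ now solves $\operatorname{tr}(AD^2h)+\beta\cdot\nabla h=kh$. Boundary points are regular, so (2.1) remains valid. For polynomial boundary data, the $h^P$ are equicontinuous up to the boundary by the Schauder estimates (Gilbarg and Trudinger, 2001, Theorems 6.6 and 6.14). The proof of Lemma 2.2 thus gives $F=\tilde F$ for nonnegative polynomial boundary data.

Fix $x\in O$ and write the state as $x+\delta\xi$. The equation becomes $\mathcal L_\delta h=0$, where

$$\mathcal L_\delta:=\operatorname{tr}\big(A(x+\delta\xi)D_\xi^2\big)+\delta\,\beta(x+\delta\xi)\cdot\nabla_\xi-\delta^2k(x+\delta\xi).$$

On a fixed ellipsoid $\{\xi^\top E\xi<1\}$, the barrier $1-\xi^\top E\xi$ gives

$$\sup|h^P-f|\le C\sup|\mathcal L_\delta f|\tag{6.1}$$

for every smooth $f$ with the same boundary values as $h^P$. The constant is uniform in $P$ and in small $\delta$. Below, coefficients are evaluated at $x$.

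*Step 1: the matrix $A$.* Let $H$ be symmetric, and let $E=\mathrm{Id}+sH$ with $|s|$ small. Use the boundary data $K\pm\xi^\top H\xi$, with $K$ large. Put $t=\operatorname{tr}(AH)$ and $T=t/(1+st)$. The function

$$f=K\pm\big[\xi^\top H\xi+T(1-\xi^\top E\xi)\big]$$

satisfies $\mathcal L_\delta f=O(\delta)$. So $h^P\to K\pm T$ at the center, uniformly in $P$.

Let $t_-\le t_+$ be the extreme values of $t$ over $\Pi$, and let $T_\pm$ be the corresponding values of $T$. The difference and the sum of the two limits of $F$ show that the agents agree on

$$T_++T_-\qquad\text{and}\qquad(2\alpha-1)(T_+-T_-).$$

Expanding the first quantity in $s$, they agree on $t_++t_-$ and $t_+^2+t_-^2$, hence on $t_\pm$. If $t_-<t_+$ for some $x$ and $H$, the second quantity gives $\alpha=\tilde\alpha$. Otherwise all priors of both agents have the same $A$, which we assume from now on.

*Step 2: the vector $\beta$.* Let $n$ be a unit vector and $\beta_n=\beta\cdot n$. On the unit ball, use the boundary data $1+n\cdot\xi$. Put

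$$f=1+n\cdot\xi+(1-|\xi|^2)\big[\tfrac\delta2\beta_n+\delta^2(\eta\cdot\xi-\tfrac k2)\big],\qquad \eta=(2\,\mathrm{Id}+4A)^{-1}(\nabla\beta_n-\beta_n\beta-kn).$$

Since $\operatorname{tr}A\equiv1$, the three terms of $\mathcal L_\delta f$ are, up to a uniform $o(\delta^2)$,

$$-\delta\beta_n+\delta^2\big[k-(2\,\mathrm{Id}+4A)\eta\cdot\xi\big],\qquad \delta\beta_n+\delta^2(\nabla\beta_n-\beta_n\beta)\cdot\xi,\qquad -\delta^2k(1+n\cdot\xi).$$

They sum to zero, so $h^P=f+o(\delta^2)$ by (6.1). Take $\xi=\theta(2\,\mathrm{Id}+4A)n$ with $0\le\theta<1/6$. This point lies in the ball and is the same for all priors. There,

$$\frac{h^P-1-n\cdot\xi}{\delta(1-|\xi|^2)}=\frac{\beta_n}2+\delta\Big[\theta\big(\partial_n\beta_n-\beta_n^2\big)-\big(\tfrac12+\theta\big)k\Big]+o(\delta).\tag{6.2}$$

Let $\underline\beta_n$ and $\overline\beta_n$ be the extreme values of $\beta_n$ over $\Pi$. They are locally Lipschitz in $x$. Set

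$$\Delta_n=\overline\beta_n-\underline\beta_n,\qquad m_j=\alpha(\underline\beta_n)^j+(1-\alpha)(\overline\beta_n)^j .$$

The leading term of (6.2) shows that the agents agree on $m_1$ for all $x$ and $n$. Adding its values at $n$ and $-n$, they agree on $(2\alpha-1)\Delta_n$.

By hypothesis, $\Delta_n>0$ on a nonempty open set for some $n$. Choose $x$ in this set at which $\underline\beta_n$ and $\overline\beta_n$ are differentiable for both agents. A prior attaining one of these extremes at $x$ has the same gradient there as the extreme itself. By (3.1), the $\alpha$-maxmin value of (6.2) is therefore

$$\frac{m_1}2+\delta\Big[\theta(\partial_nm_1-m_2)-\big(\tfrac12+\theta\big)k_*\Big]+o(\delta),$$

where $k_*$ does not depend on $\theta$. Taking $\theta=0$ and then $\theta>0$, we see that the agents agree on $k_*$ and on $m_2$. Hence they agree on $m_2-m_1^2=\gamma\Delta_n^2$. Now (1.2) gives $\alpha=\tilde\alpha$. ∎

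**Remark 6.1.** Theorem 6.1 does not cover priors that differ only by a time change. We settle that case only in dimension one, in Section 4.

## Appendix A Proof of Lemma 2.1

Let $\varphi^P$ and $\psi^P$ solve the equation in (2.2), with value and slope at $a$ equal to $(1,0)$ and $(0,1)$ respectively. By Gronwall's inequality, they are bounded in $W^{2,\infty}$ on compact sets, uniformly in $P$ and locally uniformly in $a$. Since $k^P>0$, we have $(\psi^P)'(z)\ge\exp(-\int_a^z\beta^P)$ for $z\ge a$. So $\psi^P(y)$ is bounded away from zero, uniformly in $P$ and locally uniformly in $a<y$. The formula

$$h^P=u\varphi^P+\frac{v-u\varphi^P(y)}{\psi^P(y)}\,\psi^P$$

now gives (i). Together with continuous dependence on the coefficients, it gives (ii).

For (iii), consider $i=1$. The function $G_1$ is continuous, and Lipschitz in $(h,p)$ locally uniformly in $x$. Thus $f''=G_1(x,f,f')$ has a unique solution $f_s\in C^2(I)$ with $f_s(a)=u$ and $f_s'(a)=s$, and it depends continuously on $s$.

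A Borel selection of maximizers in $G_1(x,f_s(x),f_s'(x))$ is a prior $P(s)\in\Pi$ for which $f_s=u\varphi^{P(s)}+s\psi^{P(s)}$. By the bounds above, $f_s(y)\to\pm\infty$ as $s\to\pm\infty$. Choose $s$ with $f_s(y)=v$, and put $P_1=P(s)$.

For every $P\in\Pi$, we have $f_s''+\beta^Pf_s'-k^Pf_s\ge0$. For $a<z\le y$, the maximum principle therefore gives

$$f_s\le h^P(\cdot\,;a,z,u,f_s(z))\quad\text{on }[a,z],$$

with equality for $P=P_1$. Taking $z=y$ shows that $h_1=f_s$. Comparing slopes at $z$ gives (2.4). The case $i=2$ follows by reversing the inequalities. ∎

## References

Beissner, P., Lin, Q. and Riedel, F. (2020). Dynamically consistent alpha-maxmin expected utility. *Mathematical Finance* 30.

Bellman, R. and Wing, G. M. (1975). *An Introduction to Invariant Imbedding*. Wiley.

Danskin, J. M. (1967). *The Theory of Max-Min*. Springer.

Dembo, A., Kariv, S., Polisson, M. and Quah, J. K.-H. (2026). Ever since Ellsberg. arXiv:2607.09355.

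Ekström, E. and Hobson, D. (2011). Recovering a time-homogeneous stock price process from perpetual option prices. *Annals of Applied Probability* 21.

Frick, M., Iijima, R. and Le Yaouanq, Y. (2022). Objective rationality foundations for (dynamic) α-MEU. *Journal of Economic Theory* 200.

Ghirardato, P., Maccheroni, F. and Marinacci, M. (2004). Differentiating ambiguity and ambiguity attitude. *Journal of Economic Theory* 118.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Hartmann, L. (2023). Strength of preference over complementary pairs axiomatizes alpha-MEU preferences. *Journal of Economic Theory* 213.

Hill, B. (2023). Beyond uncertainty aversion. *Games and Economic Behavior* 141.

Hobson, D. and Klimmek, M. (2011). Constructing time-homogeneous generalised diffusions consistent with optimal stopping values. *Stochastics* 83.

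Huang, Y.-J. and Nguyen-Huu, A. (2018). Time-consistent stopping under decreasing impatience. *Finance and Stochastics* 22.

Huang, Y.-J. and Yu, X. (2021). Optimal stopping under model ambiguity: a time-consistent equilibrium approach. *Mathematical Finance* 31. arXiv:1906.01232.

Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edn. Springer.

Klibanoff, P., Mukerji, S., Seo, K. and Stanca, L. (2022). Foundations of ambiguity models under symmetry: α-MEU and smooth ambiguity. *Journal of Economic Theory* 199.

Siniscalchi, M. (2006). A behavioral characterization of plausible priors. *Journal of Economic Theory* 128.
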